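# A Lower Bound for Sequential SGD in Almost Surely Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

### With Adaptive Penalties, Mini-Batches and Iterate Averaging

**Contents.** 1 Introduction · 2 Preliminaries · 3 Lower Bounds for Penalty Methods · 4 Upper Bounds for Comparison · 5 Summary and Outlook

## 1 Introduction

An optimization problem with an *almost sure affine constraint* has the form

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g(x,\xi):=\langle a(\xi),x\rangle-w(\xi)\le 0\quad\text{almost surely},\tag{P}$$

where $\xi$ is a random vector in $\mathbb R^m$ that can be sampled. We take $f$ to be strongly convex and $L$-smooth, and denote the solution by $x^\star$. Lavasani [Lav26] studies *Sequential SGD (SSGD)* for (P). Its $k$-th iteration draws a fresh batch of $b_k$ constraints and takes one stochastic gradient step, of size $\tau_k$, on $f+\gamma_k\pi^k$. Here $\gamma_k>0$ is a *penalty parameter* and $\pi^k$ is a *penalty function*.

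**Example 1.1** (Penalty functions)**.** Consider

$$\pi^k(x)=\mathbb E\big(\psi_k(g(x,\xi))\,\|a(\xi)\|^{-p}\big),\tag{1.1}$$

with $\psi_k\colon\mathbb R\to\mathbb R$ convex and nondecreasing and $p\in[0,2]$. This includes the square-hinge and Huber-like penalties of [Lav26], as well as hinge, softplus and exponential penalties.

The method leaves much to be chosen, which raises the following question.

*How fast can SSGD converge, as a function of the number $N$ of samples, if its penalties, step sizes, batch sizes and averaging weights are all chosen in the best possible way?*

The rate stated in [Lav26, Theorem 3.18] amounts to an expected distance to $x^\star$ of nearly $N^{-1/5}$. The hypotheses of that theorem are unfinished in the draft. The accompanying analysis uses a Hoffman inequality in expectation [Lav26, Lemma 3.10], asserted under continuity, Slater's condition and a density bounded from below. These assumptions do not suffice for it.

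**Example 1.2** (No Hoffman inequality in expectation)**.** Minimize $\frac12(x-1)^2$ subject to $x\le|\xi|$, with $\xi$ uniform on $[-1,1]$. A point $x\in(0,1)$ is at distance $x$ from the feasible set, whereas $\mathbb E(x-|\xi|)_+=x^2/2$. The square-hinge minimizers tend to $0$ from above, so the ratio of these two quantities is unbounded along them.

We determine the best exponent under those assumptions when $a$ and $w$ are $\alpha$-Hölder continuous, $\alpha\in(0,1]$, and the step and batch sizes are preset. It is

$$\nu:=\frac{\alpha}{2(m+\alpha)}.$$

**Related literature.** For finitely many constraints, Nedić and Tatarenko [NT20; NT23] analyze Huber penalties and reach $\mathcal O(\log^\epsilon N/N)$ in function values. Li, Grigas and Atamtürk [LGA22] combine softplus penalties with variance reduction. For infinitely many constraints, Fercoq et al. [Fer+19] obtain $\mathcal O(\log N/N)$ in objective value and root mean square violation. They assume a square-integrable multiplier, which cannot exist if $\nabla f(x^\star)\neq0$ and the active constraints have probability zero. Random projection methods are analyzed under error bounds in [Ned11; Wan+15; SNK24], and Lipschitz families of constraints are treated with large batches in [WHZ18]. The *scenario approach* [CC05] imposes all sampled constraints at once. Bounds on its error, and on discretization errors in general, appear in [MSL15; Sti01].

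These convergence results are upper bounds. The lower bounds usually quoted alongside them come from noise in the objective [Aga+12], and say nothing about the cost of sampling constraints. We know of no earlier published lower bound that holds across penalty functions. Our argument draws on two familiar ideas: noise can bias SGD on nonquadratic problems [DDB20], and domination of conditional expectations passes to stopped sums [Len77].

**Outline.** Chapter 2 collects standard facts. Chapter 3 constructs the hard problems and proves the lower bounds. Chapter 4 shows that $\nu$ is attained and compares it with the scenario approach.

**Contributions.** The lower bounds concern algorithm 1 below. It includes SSGD with every penalty (1.1) and random constraint projections. Its step sizes $\tau_k\le2/L$ and batch sizes are arbitrary but deterministic. Its penalties may depend on the entire past and on full knowledge of the problem. Gradients of $f$ are exact.

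1. For each $m$ and $\alpha$ we give **one problem in $\mathbb R^3$**, with one starting point, on which every such method has expected error at least $N^{-\nu-o(1)}$ at every iteration (theorem 3.10).
2. If the iterates converge in probability, this error is a bias. The same bound then eventually holds for every average of the iterates with deterministic weights (theorem 3.13).
3. If the problem may depend on $N$ and the batch sizes are at most $N^{m/(m+\alpha)}$, the last-iterate bound improves to $cN^{-\nu}$ (theorem 3.11).

By routine arguments, the square hinge with batch size one attains $\mathcal O(N^{-\nu})$, and the scenario approach attains $\mathcal O((\log N/N)^{\alpha/(2m)})$. Thus no penalty (1.1) improves on the worst-case exponent of the square hinge. To reach accuracy $\varepsilon$ on our problem, every method in the class needs $\varepsilon^{-2+o(1)}$ times as many samples as suffice for the scenario approach. For Lipschitz data and $m\ge2$ we have $\nu\le1/6$, so an exponent near $1/5$ is out of reach.

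## 2 Preliminaries

The following facts are classical and are quoted without proof. We write $\|\cdot\|$ for the Euclidean norm, $r_+:=\max(r,0)$ and $r\wedge r':=\min(r,r')$.

### 2.1 Convex Optimization

**Proposition 2.1** ([BV04])**.** *Let $f$ be differentiable and $\mu$-strongly convex. Then $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$. On a nonempty closed convex set $\mathcal X$, the function $f$ has a unique minimizer $x^\star$, and $\langle\nabla f(x^\star),x-x^\star\rangle\ge0$ for all $x\in\mathcal X$.*

### 2.2 Probability Theory

For the inequalities in this section, see [BLM13]. The first is the Paley–Zygmund inequality applied to $V^2$, combined with $\mathbb E(V^4)\le3\|u\|^4$.

**Proposition 2.2.** *Let $u\in\mathbb R^n$ and $V=\sum_j\epsilon_ju_j$, where the $\epsilon_j$ are independent uniform signs. Then $\mathbb P(|V|\ge\|u\|/2)\ge3/16$. By symmetry of $V$, it follows that $\mathbb P(|r+V|\ge\|u\|/2)\ge3/32$ for every $r\in\mathbb R$.*

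**Proposition 2.3** (Chebyshev's association inequality)**.** *If $M$ is a real random variable and $h_1,h_2$ are bounded and nonincreasing, then $\mathbb E(h_1(M)h_2(M))\ge\mathbb E(h_1(M))\,\mathbb E(h_2(M))$.*

## 3 Lower Bounds for Penalty Methods

From now on, $m\in\mathbb N$ and $\alpha\in(0,1]$ are fixed.

**Standing assumption 1.** Problem (P) has the following properties.

1. The objective $f$ is $\mu$-strongly convex and $L$-smooth.
2. The vector $\xi$ takes values in a closed cube $\Xi\subset\mathbb R^m$ and has a density that is bounded away from zero on $\Xi$.
3. The maps $a$ and $w$ are $\alpha$-Hölder continuous on $\Xi$.
4. There are $x^\circ\in\mathbb R^d$ and $\varsigma>0$ with $g(x^\circ,\xi)\le-\varsigma$ for all $\xi\in\Xi$.

By items 2 and 3, a point $x$ is feasible exactly when $g(x,\xi)\le0$ for all $\xi\in\Xi$.

### 3.1 Monotone Sequential SGD

We need only one property of a convex penalty: a constraint that is more violated pushes at least as hard, up to a constant factor.

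**Definition 3.1.** Let $\kappa\ge1$. A bounded measurable function $\omega\colon\Xi\to[0,\infty)$ is **$\kappa$-monotone at $x$** if $\omega(\xi)\le\kappa\,\omega(\xi')$ whenever $g(x,\xi)\le g(x,\xi')$ and $\|a(\xi)\|\le\|a(\xi')\|$.

**Algorithm 1** (Monotone SSGD)**.** Fix $\kappa\ge1$, a point $x_1$, and deterministic sequences $\tau_k\in[0,2/L]$ and $b_k\in\mathbb N$. In iteration $k$, choose a function $\omega_k$ that is $\kappa$-monotone at $x_k$ and depends measurably on the past. Draw fresh independent samples $\xi_k^1,\dots,\xi_k^{b_k}$ and set

$$x_{k+1}:=x_k-\tau_k\nabla f(x_k)-\sum_{j=1}^{b_k}\omega_k^j\,a(\xi_k^j).$$

Each step has one of two types, fixed in advance.

- In a **mean step**, $\omega_k^j:=\omega_k(\xi_k^j)$ for all $j$.
- In a **greedy step**, $\omega_k^j:=\omega_k(\xi_k^j)$ for the first index $j$ that maximizes $g(x_k,\xi_k^j)$, and the other weights are zero.

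We write $N_k:=b_1+\dots+b_{k-1}$ for the number of samples used to compute $x_k$, and $\mathbb E_k$ for the conditional expectation given everything before the $k$-th batch is drawn.

**Example 3.2.** Suppose that $1\le\|a(\xi)\|^2\le11$, as will be the case below. The following methods are instances of algorithm 1 with $\kappa=11$.

- SSGD with a penalty (1.1) uses mean steps with $\omega_k=\tau_kb_k^{-1}\gamma_k\psi_k'(g(x_k,\cdot))\|a\|^{-p}$, where $\psi_k'$ is the right derivative. No condition on $\gamma_k$ is needed.
- Random projection methods [Ned11] alternate a step with $\omega_k=0$ and a step with $\tau_k=0$ and $\omega_k$ a nonnegative multiple of $g(x_k,\cdot)_+\|a\|^{-2}$. This representation at most doubles the sample count.
- Projection onto the most violated constraint of a batch, as in [SNK24], is the greedy version of the previous method.

### 3.2 The Hard Problems

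Write $x=(y,z,t)\in\mathbb R^3$, start at $x_1:=(0,0,1)$, and let

$$f(x):=\tfrac12(y-1)^2+\tfrac12z^2+\tfrac12t^2+\tfrac12(-y-t)_+^2.$$

This function is $1$-strongly convex and $3$-smooth, so the step sizes lie in $[0,2/3]$.

Let $\xi$ be uniform on $\Xi:=[-3,3]^m$. Denote its first coordinate by $s(\xi)$ and the first unit vector of $\mathbb R^m$ by $\mathbf e$. Distances in $\Xi$ are measured in the maximum norm. The constraint depends on two ingredients:

- a nonempty set $U\subset(0,1]$ such that $U\cup\{0\}$ is closed;
- a nondecreasing $2$-Lipschitz function $\varphi\colon[0,2]\to[0,1]$ that vanishes exactly at $0$.

Put

$$Q:=\{\pm(1+u)\mathbf e\mid u\in U\cup\{0\}\},\qquad w(\xi):=\operatorname{dist}(\xi,Q)^\alpha,\qquad\theta(\xi):=\varphi\big((|s(\xi)|-1)_+\big),$$

and

$$g(x,\xi):=y+s(\xi)z-\theta(\xi)t-w(\xi).\tag{3.1}$$

Thus $a=(1,s,-\theta)$. Its norm is nondecreasing in $|s|$, and $1\le\|a\|^2\le11$.

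Standing assumption 1 holds with $x^\circ=(-1,0,0)$ and with constants that do not depend on $U$ or $\varphi$. The origin is feasible. The constraints at $\xi=\pm\mathbf e$ force $y\le0$, and hence $f(x)\ge1/2=f(0)$. Therefore $x^\star=0$.

**Remark 3.3.** A translation of the problem accommodates any prescribed starting point. Multiplying $f$ by a small constant accommodates any bounded sequence of step sizes.

The construction works as follows. The objective pulls $y$ upward, so the sampled constraints have to keep pushing back. To do so without increasing $t$, a monotone method must rely on the rare samples close to $Q$. Each of them must then carry a large weight, which scatters $z$. Once $z$ is away from zero, constraints with larger slope $|s|$ are more violated, and the method is forced to use them. Those have larger $\theta$, so they increase $t$ after all. The next definition quantifies this effect.

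**Definition 3.4.** Let $0<\rho\le1/6$, $\rho\le\Lambda\le1$ and $0<\eta\le1$. The problem is **$(\rho,\Lambda,\eta)$-leaky** if

$$\mathbb E(\omega\theta)\ge\eta\lambda\;\mathbb E\big(\omega\,\mathbf 1\{|z|+w\ge\lambda\rho\}\big)\tag{3.2}$$

for all $\lambda\in[\rho,\Lambda]$, all $x=(y,z,t)$ with $0\le t\le\rho$, and all $\omega$ that are $\kappa$-monotone at $x$.

We verify this property in section 3.4, after deriving its consequences.

### 3.3 Bounding the Bias

**Notation 3.5.** Let $B:=\{\xi\mid w(\xi)<\rho^2\}$, $q:=\mathbb P(\xi\in B)$ and $M_0:=(\Lambda/\rho)^2$. Note that $B=-B$ and that $|s|\ge1/2$ on $B$. For $k\ge 1$, let $M_k$ be the number of samples of batch $k$ that lie in $B$, and set

$$F_k:=\sum_j\omega_k^j,\qquad F_k^B:=\sum_{j:\,\xi_k^j\in B}\omega_k^j,\qquad S_k:=\sum_j\omega_k^js(\xi_k^j),\qquad D_k:=\sum_j\omega_k^j\theta(\xi_k^j).$$

Let $T(i,k):=\tau_i+\dots+\tau_{k-1}$. If $T(1,k)\ge4$, we denote by $k^-$ the largest $i$ with $T(i,k)\ge4$. Then $T(k^-,k)<5$.

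With $\beta_k:=(-y_k-t_k)_+$, the iteration reads

$$\begin{aligned}1-y_{k+1}&=(1-\tau_k)(1-y_k)-\tau_k\beta_k+F_k,\\ z_{k+1}&=(1-\tau_k)z_k-S_k,\\ t_{k+1}&=(1-\tau_k)t_k+\tau_k\beta_k+D_k.\end{aligned}\tag{3.3}$$

Since $1-\tau\ge e^{-2\tau}$ on $[0,2/3]$, we always have

$$t_k\ge e^{-2T(1,k)}>0.\tag{3.4}$$

**Theorem 3.6.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Run algorithm 1 on a $(\rho,\Lambda,\eta)$-leaky problem. Let $K$ be such that $N_Kq\rho^2\le c_0$ and such that $1+2b_kq\le M_0$ for every mean step $k<K$.*

1. *It holds that $\mathbb E\|x_K\|\ge c_0\eta\rho$.*
2. *If, in addition, $T(1,K)\ge10$ and $\mathbb P(y_k>1/2)\le c_0$ for $k\in\{K^-,K\}$, then $\mathbb E(t_K)\ge c_0\eta\rho$.*

The proof rests on three lemmata. The first shows that the constraints must supply a fixed amount of weight.

**Lemma 3.7.** *Suppose that $T(i,i')\ge4$, that $y_{i'}\le1/2$, and that $t_k\le\rho$ for $i\le k\le i'$. Then $\sum_{k=i}^{i'-1}F_k\ge1/4$.*

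*Proof.* Let $n$ be the first index with $T(i,n)\ge1$. Summing the last line of (3.3) gives

$$\sum_{k=i}^{n-1}\tau_k\beta_k\le t_n+\sum_{k=i}^{n-1}\tau_kt_k\le2\rho\,T(i,n).$$

Hence some $l\in[i,n)$ has $\beta_l\le2\rho$, and so $y_l\ge-3\rho\ge-1/2$. As $T(i,l)<1$, we have $T(l,i')\ge3$. Iterating the first line of (3.3) from $l$ yields

$$\frac12\le1-y_{i'}\le\frac32e^{-3}+\sum_{k=l}^{i'-1}F_k,$$

which implies the claim. □

The second lemma shows that weight placed on $B$ moves $z$, whatever the other samples do.

**Lemma 3.8.** *Suppose that step $k$ is greedy, or that it is a mean step with $1+2b_kq\le M_0$. Then*

$$\mathbb E_k(F_k^B\wedge1)\le171\;\mathbb E_k\Big(\big(\sqrt{M_k\wedge M_0}\,|S_k|\big)\wedge1\Big).$$

*Proof.* We condition on the past and drop the index $k$. In a greedy step at most one weight is nonzero. If $F^B>0$, then $M\ge1$ and $|S|\ge F^B/2$, which proves the claim in this case.

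Consider a mean step. Replace each sample $\xi^j\in B$ by $\epsilon_j\xi^j$, where the $\epsilon_j$ are independent uniform signs. This preserves $M$ and the law of the batch. Given the original samples, the new value of $S$ is a constant plus $\sum_{j:\,\xi^j\in B}\epsilon_ju_j$, where

$$u_j:=\tfrac12s(\xi^j)\big(\omega(\xi^j)+\omega(-\xi^j)\big),\qquad|u_j|\ge\tfrac14\omega(\xi^j).$$

The Cauchy–Schwarz inequality gives $\sqrt M\|u\|\ge F^B/4$. By proposition 2.2, the new value of $\sqrt M|S|$ is at least $F^B/8$ with conditional probability at least $3/32$. Therefore

$$\mathbb E\Big(\big(\sqrt{M\wedge M_0}\,|S|\big)\wedge1\Big)\ge\frac3{256}\,\mathbb E\big((F^B\wedge1)\mathbf 1\{M\le M_0\}\big).\tag{3.5}$$

It remains to remove the indicator. Let $v_1,v_2,\dots$ be independent copies of $\omega(\xi)$ conditioned on $\xi\in B$, and put $h(n):=\mathbb E((v_1+\dots+v_n)\wedge1)$. Then $\mathbb E(F^B\wedge1\mid M)=h(M)$. By exchangeability,

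$$\frac{h(n)}n=\mathbb E\left(\frac{v_1}{\max(1,v_1+\dots+v_n)}\right),$$

which is nonincreasing in $n$. Let $M^*-1$ be binomial with parameters $b-1$ and $q$. Every function $\Phi$ with $\Phi(0)=0$ satisfies $\mathbb E\,\Phi(M)=bq\,\mathbb E(\Phi(M^*)/M^*)$. Proposition 2.3 now gives

$$\mathbb E\big(h(M)\mathbf 1\{M\le M_0\}\big)=bq\,\mathbb E\Big(\frac{h(M^*)}{M^*}\mathbf 1\{M^*\le M_0\}\Big)\ge\mathbb E(h(M))\;\mathbb P(M^*\le M_0).$$

The last probability is at least $1/2$ by Markov's inequality. Combining this with (3.5) and $512/3<171$ completes the proof. □

The third lemma is a domination inequality in the spirit of [Len77]. The truncation will prevent rare, very large steps from affecting the argument.

**Lemma 3.9.** *For $k$ in a finite interval, let $X_k,Y_k\ge0$ be determined by the run up to and including step $k$. If $\mathbb E_k(Y_k\wedge1)\le A\,\mathbb E_k(X_k\wedge1)$ for all $k$, then*

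$$\mathbb E\Big(\Big(\sum_kY_k\Big)\wedge1\Big)\le(2A+1)\,\mathbb E\Big(\Big(\sum_kX_k\Big)\wedge1\Big).$$

*Proof.* Let $\sigma$ be the first $k$ with $\sum_{i\le k}X_i\ge1$, or $\sigma=\infty$ if there is none. Put $\bar X:=(\sum_kX_k)\wedge1$. Then

$$\Big(\sum_kY_k\Big)\wedge1\le\bar X+\sum_{k\le\sigma}(Y_k\wedge1),\qquad\sum_{k\le\sigma}(X_k\wedge1)\le2\bar X.$$

The event $\{k\le\sigma\}$ is determined before batch $k$ is drawn, so the claim follows by taking expectations. □

*Proof of Theorem 3.6.* In this proof, $C$ denotes absolute constants. If $T(1,K)<4$, part 1 follows from (3.4), so assume $T(1,K)\ge4$. Set $K_1:=K$ for part 1 and $K_1:=K^-$ for part 2. In both cases let $K_0:=K_1^-$, so that $T(K_0,K)<10$.

For $K_0\le k\le K$ define

$$P_k:=\prod_{i=k}^{K-1}(1-\tau_i)\in[e^{-20},1],\qquad Z_k:=P_kz_k.$$

By (3.3),

$$Z_{k+1}=Z_k-P_{k+1}S_k,\qquad t_K\ge e^{-20}t_k,\qquad t_K\ge e^{-20}\sum_{k=K_0}^{K-1}D_k.\tag{3.6}$$

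Let $\varepsilon:=\mathbb E(t_K)/(\eta\rho)$, which we may assume to be finite, and let $G:=\{t_K\le e^{-20}\rho\}$. Markov's inequality gives $\mathbb P(G^c)\le C\varepsilon$. On $G$ we have $t_k\le\rho$ for all $k\in[K_0,K]$.

*Step 1: weight that increases $t$.* Put $I_k:=\mathbf 1\{|Z_k|\le\rho^2\}$ and $\ell_k:=(|Z_k|/\rho)\wedge\Lambda$, and define

$$W:=\sum_{k=K_0}^{K-1}\mathbf 1\{t_k\le\rho\}\Big(I_k\,(F_k-F_k^B)+(1-I_k)\frac{\ell_k}\rho F_k\Big).$$

Given the past and the other samples of the batch, the map $\xi_k^j\mapsto\omega_k^j$ is $\kappa$-monotone at $x_k$. This is also true in a greedy step, where it equals $\omega_k$ times an indicator that is nondecreasing in $g(x_k,\cdot)$. We may therefore apply (3.2) to each weight whenever $t_k\le\rho$.

The choice $\lambda=\rho$ gives $\mathbb E_k(D_k)\ge\eta\rho\,\mathbb E_k(F_k-F_k^B)$. If $I_k=0$, then $\ell_k\in[\rho,\Lambda]$ and $|z_k|\ge\ell_k\rho$, so the choice $\lambda=\ell_k$ gives $\mathbb E_k(D_k)\ge\eta\ell_k\mathbb E_k(F_k)$. Together with (3.6), this shows

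$$\mathbb E(W)\le C\varepsilon.\tag{3.7}$$

*Step 2: the remaining weight moves $z$.* Let

$$Y_k:=I_kF_k^B,\qquad X_k:=I_k\sqrt{M_k\wedge M_0}\,|S_k|,\qquad\bar X:=\Big(\sum_{k=K_0}^{K_1-1}X_k\Big)\wedge1.$$

On $G$ we have $\sum_{k=K_0}^{K_1-1}F_k\le W+\sum_{k=K_0}^{K_1-1}Y_k$. Lemma 3.7 thus implies

$$\frac14\le\mathbf 1_{G^c}+\mathbf 1\{y_{K_1}>1/2\}+W+\Big(\sum_{k=K_0}^{K_1-1}Y_k\Big)\wedge1.$$

Taking expectations and using (3.7) and lemmas 3.8 and 3.9, we get

$$\frac14\le C\varepsilon+\mathbb P(y_{K_1}>1/2)+C\,\mathbb E(\bar X).\tag{3.8}$$

*Step 3: undoing these moves is charged to $W$.* Consider the potential

$$H(Z):=\max_{0\le\lambda\le\Lambda}\big(\lambda(|Z|-\rho^2)-\rho\lambda^2\big).$$

It satisfies $0\le H(Z)\le|Z|$ and vanishes for $|Z|\le\rho^2$.

If $I_k=0$, the maximizer at $Z_k$ is $\big((|Z_k|-\rho^2)/(2\rho)\big)\wedge\Lambda$, which is at most $\ell_k$. We use the same $\lambda$ at $Z_{k+1}$. Since $|S_k|\le3F_k$, this gives

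$$H(Z_{k+1})\ge H(Z_k)-3\ell_kF_k.$$

If $I_k=1$, then $H(Z_k)=0$ and $|Z_{k+1}|\ge e^{-20}|S_k|-\rho^2$. We choose $\lambda=\rho\sqrt{M_k\wedge M_0}\le\Lambda$ and use $\sqrt{M_k}\le M_k$ to obtain

$$H(Z_{k+1})\ge H(Z_k)+e^{-20}\rho X_k-3\rho^3M_k.$$

Sum these inequalities from $K_0$ up to any $l\in[K_1,K]$. On $G$ the result is

$$e^{-20}\sum_{k=K_0}^{K_1-1}X_k\le\frac{H(Z_l)}\rho+3W+3\rho^2\sum_{k=K_0}^{K-1}M_k.$$

Let $R:=1\wedge\min_{K_1\le l\le K}H(Z_l)/\rho$. Since $\bar X\le1$ and $\mathbb E(M_k)=b_kq$, it follows that

$$\mathbb E(\bar X)\le\mathbb P(G^c)+e^{20}\big(\mathbb E(R)+3\,\mathbb E(W)+3N_Kq\rho^2\big).$$

Inserting this into (3.8), we arrive at

$$1\le C\big(\varepsilon+\mathbb P(y_{K_1}>1/2)+\mathbb E(R)+c_0\big).\tag{3.9}$$

*Step 4: conclusion.* In part 1 we have $K_1=K$. Then $\mathbb P(y_K>1/2)\le2\,\mathbb E\|x_K\|$ and $\mathbb E(R)\le\mathbb E\|x_K\|/\rho$. Hence (3.9) gives $1\le C(\mathbb E\|x_K\|/(\eta\rho)+c_0)$, which proves the claim for $c_0$ small enough.

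In part 2, note that $R=0$ unless $I_k=0$ for all $k\in[K_1,K)$. If all these indicators vanish, $G$ holds and $y_K\le1/2$, then lemma 3.7 on $[K_1,K]$ yields $W\ge1/4$. Therefore

$$R\le\mathbf 1_{G^c}+\mathbf 1\{y_K>1/2\}+4W.$$

Now (3.9) gives $1\le C(\varepsilon+c_0)$, and so $\varepsilon\ge c_0$ for $c_0$ small enough. □

### 3.4 Convergence Rates

Let $(\mathrm P^\ast)$ be the problem of section 3.2 with the following ingredients. The set $U$ is $\{2^{-j}\mid j=0,1,\dots\}$. The function $\varphi$ interpolates the values

$$\varphi(2^{-j})=2^{-j^2}$$

linearly, with $\varphi(0)=0$ and $\varphi=1$ on $[1,2]$. Its slopes are at most $2^{j+1-j^2}\le2$, as required. This problem depends only on $m$ and $\alpha$.

**Theorem 3.10.** *There is a constant $C=C(m,\alpha,\kappa)$ such that every instance of algorithm 1, run on $(\mathrm P^\ast)$ from $x_1=(0,0,1)$, satisfies*

$$\mathbb E\|x_k-x^\star\|\ge r(N_k),\qquad r(N):=N^{-\nu}\exp\big(-C\sqrt{\log N}\big),$$

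*for all $k$ with $N_k\ge2$.*

**Theorem 3.11.** *There is a constant $c=c(m,\alpha,\kappa)>0$ such that, for every $N\in\mathbb N$, one of the problems of section 3.2 has the following property. If algorithm 1 starts at $(0,0,1)$ and its mean steps use batches of size at most $N^{m/(m+\alpha)}$, then*

$$\mathbb E\|x_k-x^\star\|\ge cN^{-\nu}\qquad\text{for all }k\text{ with }N_k\le N.$$

Both proofs verify (3.2) by matching each constraint of small slope with a steeper one that is more violated.

**Lemma 3.12.** *Let $u\in U$ and $\lambda,\rho>0$, and let $Q_0\subset Q$ be finite. Suppose that*

$$\varphi(2u)\le u\lambda/8,\qquad\operatorname{dist}(p,Q_0)^\alpha\le u\lambda\rho/8\quad\text{for all }p\in Q.$$

*Put $\delta:=2^{-1/\alpha}u/24$. If $0\le t\le\rho$ and $\omega$ is $\kappa$-monotone at $x=(y,z,t)$, then*

$$\varphi(u/2)\;\mathbb E\big(\omega\,\mathbf 1\{|z|+w\ge\lambda\rho\}\big)\le\big(1+\kappa|Q_0|\delta^{-m}\big)\,\mathbb E(\omega\theta).$$

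*Proof.* By symmetry we may assume $z\ge0$. Where $|s|>1+u/2$ we have $\theta\ge\varphi(u/2)$, so this region contributes at most $\mathbb E(\omega\theta)$ to the left-hand side.

Now let $\xi$ satisfy $|s(\xi)|\le1+u/2$ and $z+w(\xi)\ge\lambda\rho$. Let $p\in Q_0$ be nearest to $\xi$, with ties broken in a fixed order, and set

$$\xi':=(1+u)\mathbf e+\delta(\xi-p).$$

Since $6\delta\le u/4$, we have $\xi'\in\Xi$ and $s(\xi')\in[1+3u/4,\,1+5u/4]$. Consequently,

$$\|a(\xi')\|\ge\|a(\xi)\|,\qquad\varphi(u/2)\le\theta(\xi')\le\varphi(2u).$$

From $\delta^\alpha\le1/2$ and the subadditivity of $r\mapsto r^\alpha$ we get $w(\xi')\le w(\xi)/2+u\lambda\rho/16$. Hence

$$g(x,\xi')-g(x,\xi)\ge\frac u4z-\varphi(2u)\rho+\frac{w(\xi)}2-\frac{u\lambda\rho}{16}\ge\frac u4\big(z+w(\xi)\big)-\frac{3u\lambda\rho}{16}>0.$$

Monotonicity of $\omega$ gives $\varphi(u/2)\,\omega(\xi)\le\kappa\,\omega(\xi')\theta(\xi')$. For each fixed $p$, the map $\xi\mapsto\xi'$ is injective with Jacobian determinant $\delta^m$. Integrating and summing over $p\in Q_0$ proves the claim. □

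*Proof of Theorem 3.10.* Constants in this proof depend only on $m$, $\alpha$ and $\kappa$. Let $\rho\le1/6$. Denote by $Q^{(n)}$ the set of the $2n+4$ points $\pm(1+u)\mathbf e$ with $u\in\{0,1,1/2,\dots,2^{-n}\}$. Every point of $Q$ is within $2^{-n}$ of $Q^{(n)}$.

Given $\lambda\in[\rho,1]$, let $j$ be the smallest positive integer with $2^{j+3-(j-1)^2}\le\lambda$, and put $u:=2^{-j}$. Then $j\ge4$ and $\varphi(2u)\le u\lambda/8$. By minimality, $\lambda<2^{j+2-(j-2)^2}$. It follows that

$$j\le C\sqrt{\log(1/\rho)},\qquad\frac{\varphi(u/2)}\lambda\ge2^{-(j+1)^2+(j-2)^2-j-2}=2^{1-7j}.$$

Apply lemma 3.12 with $Q_0=Q^{(n)}$, where $n$ is the smallest integer with $2^{-n\alpha}\le u\rho^2/8$. Here $|Q_0|\le C\log(1/\rho)$ and $\delta^{-m}\le C2^{jm}$. We conclude that $(\mathrm P^\ast)$ is $(\rho,1,\eta)$-leaky with

$$\eta=\exp\big(-C\sqrt{\log(1/\rho)}\big).$$

Next, take the smallest $n$ with $2^{-n}\le\rho^{2/\alpha}$. The set $B$ lies within $2\rho^{2/\alpha}$ of $Q^{(n)}$, so $q\le C\log(1/\rho)\,\rho^{2m/\alpha}$.

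Now let $N:=N_k\ge2$ and $\rho:=c\,(N\log N)^{-\nu}$ with $c\le1/6$. Since $2+2m/\alpha=1/\nu$,

$$Nq\rho^2\le C\,c^{1/\nu}\,\frac{\log(1/\rho)}{\log N}\le C'c^{1/\nu}\big(1+\log(1/c)\big),$$

which is at most $c_0$ if $c$ is small enough. For $i<k$ we then also have

$$1+2b_iq\le1+\tfrac12\rho^{-2}\le\rho^{-2}=M_0.$$

The hypotheses of theorem 3.6 therefore hold with $K=k$, regardless of the batch sizes. Finally, $c_0\eta\rho\ge r(N)$ if the constant in $r$ is large enough. □

*Proof of Theorem 3.11.* Let $\rho:=c_1N^{-\nu}$ with $c_1\le1/6$, and choose $U=\{1\}$ and $\varphi(u)=\rho u/16$. Lemma 3.12 applies with $u=1$ and $Q_0=Q$ for every $\lambda\in[\rho,2\rho]$. It shows that the problem is $(\rho,2\rho,\eta)$-leaky with

$$\eta=\frac1{64\,(1+4\kappa\delta^{-m})},$$

which does not depend on $N$.

As $Q$ has four points, $q\le\frac43\rho^{2m/\alpha}\le\frac43N^{-m/(m+\alpha)}$. Every mean step thus satisfies $1+2b_iq\le4=M_0$. Moreover, $Nq\rho^2\le\frac43c_1^{1/\nu}\le c_0$ for small $c_1$. The claim follows from part 1 of theorem 3.6. □

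### 3.5 Iterate Averaging

Averaging removes fluctuations, but on $(\mathrm P^\ast)$ the error in $t$ always has the same sign. The next theorem covers both the uniform averages and the moving averages of [Lav26].

**Theorem 3.13.** *In the situation of theorem 3.10, suppose that $x_k\to x^\star$ in probability. Then there is a $k_0$ such that, for all $k\ge k_0$ and all deterministic $p_1,\dots,p_k\ge0$ with sum one,*

$$\mathbb E\Big\|\sum_{i=1}^kp_ix_i-x^\star\Big\|\ge\sum_{i=1}^kp_i\,\mathbb E(t_i)\ge r(N_k).$$

*Proof.* The first inequality holds because $x^\star=0$. Convergence and (3.4) imply $T(1,k)\to\infty$, and hence $k^-\to\infty$. They also imply $\mathbb P(y_k>1/2)\to0$. With the parameters from the proof of theorem 3.10, part 2 of theorem 3.6 therefore applies to all $K$ beyond some index $k_1$. Since $r$ is decreasing,

$$\mathbb E(t_i)\ge r(N_i)\ge r(N_k)\qquad\text{for }k_1\le i\le k.$$

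For $i<k_1$, (3.4) gives $t_i\ge e^{-2T(1,k_1)}$. This exceeds $r(N_k)$ for all large $k$, because $N_k\ge k-1$. □

## 4 Upper Bounds for Comparison

We return to a general problem (P) under standing assumption 1. The arguments in this chapter are standard; compare [Ned11; Fer+19] for the first part of the theorem and [Sti01; MSL15] for the second. Constants may depend on the problem and on $x_1$. They are uniform over the problems of section 3.2.

**Theorem 4.1.** *Let $\bar a>0$ be an upper bound on $\|a\|$.*

1. *SSGD with the square-hinge penalty $\pi^k(x)=\frac12\mathbb E(g(x,\xi)_+^2)$ and the parameters $b_k=1$, $\tau_k=2/(\mu k+L)$ and $\gamma_k=1/(2\bar a^2\tau_k)$ satisfies $\mathbb E\|x_k-x^\star\|=\mathcal O(k^{-\nu})$.*
2. *The minimizer $\hat x_N$ of $f$ subject to $N$ independently sampled constraints satisfies $\mathbb E\|\hat x_N-x^\star\|=\mathcal O\big((\log N/N)^{\alpha/(2m)}\big)$.*

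Both parts use the largest violation $V(x):=\max_{\xi\in\Xi}g(x,\xi)_+$.

**Lemma 4.2.** *There are constants $\Gamma,C\ge0$ such that, for all $x\in\mathbb R^d$ and $\delta\in(0,1]$,*

$$-\langle\nabla f(x^\star),x-x^\star\rangle\le\Gamma V(x),\tag{4.1}$$

$$V(x)\le C(1+\|x-x^\star\|)\,\delta^\alpha+C\delta^{-m/2}\big(\mathbb E\,g(x,\xi)_+^2\big)^{1/2}.\tag{4.2}$$

*Proof.* The point $(\varsigma x+V(x)x^\circ)/(\varsigma+V(x))$ is feasible. Proposition 2.1 thus gives (4.1) with $\Gamma=\langle\nabla f(x^\star),x^\circ-x^\star\rangle/\varsigma$.

The $\delta$-neighborhood of a maximizer of $g(x,\cdot)$ has probability at least $c\delta^m$. On this neighborhood, $V(x)\le g(x,\xi)_++C(1+\|x-x^\star\|)\delta^\alpha$. Averaging over it and applying the Cauchy–Schwarz inequality yields (4.2). □

*Proof of Theorem 4.1.* For part 1, let $\xi_k$ be the sample drawn in step $k$. Put $A_k:=\|x_k-x^\star\|^2$ and $g_k:=g(x_k,\xi_k)_+$. Feasibility of $x^\star$ gives $g_k\langle a(\xi_k),x_k-x^\star\rangle\ge g_k^2$. Expanding the square and using $2\tau_k\gamma_k\bar a^2=1$, we obtain

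$$A_{k+1}\le A_k-2\tau_k\langle\nabla f(x_k),x_k-x^\star\rangle-\tau_k\gamma_kg_k^2+2\tau_k^2\|\nabla f(x_k)\|^2.$$

By proposition 2.1, (4.1) and smoothness,

$$\mathbb E_k(A_{k+1})\le(1-2\mu\tau_k)A_k+\tau_k\big(2\Gamma V(x_k)-\gamma_k\mathbb E_k(g_k^2)\big)+C\tau_k^2(1+A_k).$$

By (4.2) and Young's inequality,

$$2\Gamma V(x_k)-\gamma_k\mathbb E_k(g_k^2)\le C(1+A_k)\delta^\alpha+\frac{C}{\gamma_k\delta^{m}}.$$

For $\delta=k^{-1/(m+\alpha)}$, the right-hand side is at most $C(1+A_k)k^{-2\nu}$. Since $2\mu\tau_kk\to4$, all sufficiently large $k$ satisfy

$$\mathbb E(A_{k+1})\le(1-1/k)\,\mathbb E(A_k)+Ck^{-1-2\nu}.$$

Multiplying by $k$ and summing gives $\mathbb E(A_k)=\mathcal O(k^{-2\nu})$, because $2\nu<1$. Jensen's inequality finishes part 1.

For part 2, let $\Delta$ be the largest distance from a point of $\Xi$ to the sample. Since $x^\star$ satisfies the sampled constraints, $\langle\nabla f(\hat x_N),\hat x_N-x^\star\rangle\le0$. Proposition 2.1, (4.1) and Hölder continuity yield

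$$\mu\|\hat x_N-x^\star\|^2\le\Gamma V(\hat x_N)\le C(1+\|\hat x_N-x^\star\|)\,\Delta^\alpha.$$

As $\Delta$ is bounded, this implies $\|\hat x_N-x^\star\|\le C\Delta^{\alpha/2}$. A union bound over the cells of a grid gives $\mathbb P(\Delta>\delta)\le C\delta^{-m}\exp(-cN\delta^m)$ for $\delta\le1$. If $\delta$ is a large enough multiple of $(\log N/N)^{1/m}$, this probability is $\mathcal O(1/N)$, and the claim follows. □

## 5 Summary and Outlook

We considered strongly convex problems whose constraints depend $\alpha$-Hölder continuously on an $m$-dimensional random parameter, under Slater's condition and a density bounded from below. For algorithm 1, the best worst-case exponent of $\mathbb E\|x_k-x^\star\|$ in the number of samples is $\nu=\alpha/(2(m+\alpha))$. The square hinge with batch size one attains it. A single problem in three variables shows that adaptive penalties and large batches cannot improve it, and neither can deterministic averaging of convergent iterates. On that problem the scenario approach is polynomially faster, so the obstruction lies in how the method uses its samples.

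For unrestricted batch sizes, our upper and lower bounds differ by a factor $\exp(\mathcal O(\sqrt{\log N}))$, and we do not know how much of it is necessary. The lower bounds do not cover momentum, preconditioning, restarts from averages, or step sizes, batch sizes and averaging weights that depend on the samples. It would be interesting to know which of these can improve on $\nu$ without storing constraints.

## Bibliography

[Aga+12] Alekh Agarwal, Peter Bartlett, Pradeep Ravikumar, and Martin Wainwright. "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization". In: *IEEE Transactions on Information Theory* 58.5 (2012).

[BLM13] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BV04] Stephen Boyd and Lieven Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[CC05] Giuseppe Calafiore and Marco Campi. "Uncertain convex programs: randomized solutions and confidence levels". In: *Mathematical Programming* 102 (2005).

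[DDB20] Aymeric Dieuleveut, Alain Durmus, and Francis Bach. "Bridging the gap between constant step size stochastic gradient descent and Markov chains". In: *The Annals of Statistics* 48.3 (2020).

[Fer+19] Olivier Fercoq, Ahmet Alacaoglu, Ion Necoara, and Volkan Cevher. "Almost surely constrained convex optimization". In: *International Conference on Machine Learning*. 2019.

[Lav26] Amir Miri Lavasani. *Penalty Methods for Almost Surely Constrained Convex Optimization*. Manuscript, January 9, 2026.

[Len77] Érik Lenglart. "Relation de domination entre deux processus". In: *Annales de l'Institut Henri Poincaré B* 13.2 (1977).

[LGA22] Meng Li, Paul Grigas, and Alper Atamtürk. "New penalized stochastic gradient methods for linearly constrained strongly convex optimization". arXiv:2202.07155 (2022).

[MSL15] Peyman Mohajerin Esfahani, Tobias Sutter, and John Lygeros. "Performance bounds for the scenario approach and an extension to a class of non-convex programs". In: *IEEE Transactions on Automatic Control* 60.1 (2015).

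[Ned11] Angelia Nedić. "Random algorithms for convex minimization problems". In: *Mathematical Programming* 129 (2011).

[NT20] Angelia Nedić and Tatiana Tatarenko. "Convergence rate of a penalty method for strongly convex problems with linear constraints". In: *IEEE Conference on Decision and Control*. 2020.

[NT23] Angelia Nedić and Tatiana Tatarenko. "Huber loss-based penalty approach to problems with linear constraints". arXiv:2311.00874 (2023).

[SNK24] Nitesh Kumar Singh, Ion Necoara, and Vyacheslav Kungurtsev. "Mini-batch stochastic subgradient for functional constrained optimization". arXiv:2401.10616 (2024).

[Sti01] Georg Still. "Discretization in semi-infinite programming: the rate of convergence". In: *Mathematical Programming* 91 (2001).

[Wan+15] Mengdi Wang, Yichen Chen, Jialin Liu, and Yuantao Gu. "Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints". arXiv:1511.03760 (2015).

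[WHZ18] Bo Wei, William B. Haskell, and Sixiang Zhao. "Corporative stochastic approximation with random constraint sampling for semi-infinite programming". arXiv:1812.09017 (2018).
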